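# Detection Implies Recovery at the Same Signal Strength in Spiked Tensor and Matrix Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detecting a spike in a Gaussian tensor and recovering it are believed to be equally hard, but the two beliefs are separate conjectures. We prove that they are equivalent. For the uniform prior on the sphere of $\mathbb R^d$, any test that beats elementary statistics by a large enough constant factor can be turned into a consistent estimator. The reduction loses a factor $d^\delta$ in signal strength in polynomial time, and a factor $1+o(1)$ in quasi-polynomial time. For the hypercube prior, the latter loss is a constant. For spiked Wigner matrices below the spectral threshold, strong detection gives squared overlap $\Omega(1/\log d)$ at any larger signal strength.

**Index Terms:** Tensor PCA, search-to-decision reduction, spiked Wigner model, rotational invariance, low-degree polynomials.

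## I. Introduction

Tensor PCA [1] is a standard model of a learning problem with a gap between statistical and computational limits. One observes $T=\lambda v^{\otimes k}+G$, where $v\in\mathbb R^d$ is a hidden unit vector and $G$ is Gaussian noise. *Detection* is the task of distinguishing $T$ from $G$, and *recovery* is that of estimating $v$. Both are possible once $\lambda\gg\sqrt d$, whereas known polynomial-time algorithms need $\lambda$ of order $d^{k/4}$ [2]. In between, known algorithms trade signal strength for subexponential running time [3]. Lower bounds for low-degree polynomials support this picture, through separate arguments for the two tasks [4]–[6].

An estimator is easily turned into a test. To our knowledge, the converse has remained open, and hardness of detection and of recovery are kept as distinct assumptions in [7]. Such an equivalence is known for planted clique [8]. For noisy $k$-XOR, the discrete counterpart of tensor PCA, existing reductions lose a polynomial factor in the number of equations [9]–[11]. Even the factor $d$ of [10] corresponds to a factor $\sqrt d$ in $\lambda$, which covers the whole hard regime when $k\le4$. For spiked matrices, Nagda and Wein [13] turn weak tests into strong tests with an arbitrarily small loss, but do not obtain an estimator.

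To see the difficulty, smooth a test and take its gradient. The acceptance probability rises by a constant as the signal grows from $0$ to $\lambda$. This only guarantees a correlation of order $1/\lambda$ between the gradient and the spike, and the rest of the gradient is uncontrolled. We overcome this in two steps.

1. We subtract from the smoothed test a polynomial, learned by simulation, which accounts for its dependence on the noise alone. If the test beats low-degree polynomials, the residual is not negligible.
2. We show that the derivatives of *any* such residual reveal $v$. On the sphere, this follows from invariance under the rotations that fix $v$.

Several ingredients come from earlier work. Damping the high-degree part of a test by noise is central to [12], [13], and amplification by correlated copies is used in [13]. The triangular operator that we invert appears in the lower bounds of [14]. Invariant polynomials in tensor PCA are studied in [5]. The tangent-normal decomposition, combined with rotations fixing the signal, is applied to eigenvectors in [15]; we apply it to Hermite coefficients.

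Section II states the results, Section III proves them, and Section IV draws their consequences.

## II. Model and Main Results

### A. Notations

The Euclidean norm is $\|\cdot\|$ and the $L^2$ norm of a random quantity is $\|\cdot\|_2$. The contraction of a tensor $Q$ with $v$ along its $a$-th index is $Q\times_a v$. The standard normal distribution function is $\Phi$. Throughout, $G$ and $W$ are independent standard Gaussian vectors of a Euclidean space $E$.

A function $g$ of $G$ has Hermite components $g^{=j}$, with partial sums $g^{\le J}$. If $g$ is smooth with polynomially bounded derivatives, then

$$
\|g^{=j}\|_2^2=\frac{\|\mathbb E\nabla^jg\|^2}{j!},\qquad 
\mathbb E\|\nabla^jg\|^2=\sum_{i\ge j}\frac{i!}{(i-j)!}\|g^{=i}\|_2^2. \tag{1}
$$

For $\rho\in(0,1)$ and $\sigma=\sqrt{1-\rho^2}$, the noise operator $U_\rho g(y)=\mathbb E\,g(\rho y+\sigma W)$ multiplies $g^{=j}$ by $\rho^j$.

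Algorithms use real arithmetic and Gaussian samples, and know the model parameters. Constants depend only on the quantities declared fixed, and $d$ is large enough.

### B. Spiked Models

We observe

$$T=\lambda x+G\in E,\qquad x=v^{\otimes k},$$

in one of three settings.

- **(S)** The order $k\ge3$ is fixed, $E=(\mathbb R^d)^{\otimes k}$, and $v$ is uniform on the unit sphere.
- **(H)** The same, with $v$ uniform on $\{\pm d^{-1/2}\}^d$.
- **(M)** The order is $k=2$ and $v=\xi/\sqrt d$. The $\xi_i$ are i.i.d. with a fixed, finitely supported law $\pi$ of mean $0$ and variance $1$. The diagonal is not observed, so it is set to zero in $x$ and in $E$. We write $\lambda=\beta\sqrt{d/2}$, which places the spectral threshold at $\beta=1$ [16].

The versions with symmetric noise are equivalent, because the part of $T$ orthogonal to symmetric tensors is independent noise. We set $b=1$ in (S) and (H), and $b=\max\{|z|:z\in\operatorname{supp}\pi\}$ in (M), so that $\|v\|\le b$.

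Expectation at strength $\lambda$ is denoted $\mathbb E_\lambda$. A randomized test is identified with its acceptance probability $D:E\to[0,1]$. Its *advantage* is $\mathbb E_\lambda D-\mathbb E_0D$, and *strong detection* means advantage $1-o(1)$. An estimator returns a unit vector $\hat v$. *Strong recovery* means $|\langle\hat v,v\rangle|\to1$ in probability.

In (S) and (H), the test works at strength $\lambda$ and the estimator at strength $\lambda'$.

**Assumption 1.** We have $\lambda\ge1$, $\lambda'\ge(1+1/\log d)\lambda$, and
$$\sqrt d\,\log^{2k}d\le\lambda'\le d^{k/4}/\log^{2k}d .$$

Up to logarithmic factors at its ends, this range is the whole conjectured hard regime.

### C. Elementary Reductions and Tests

We recall three standard facts.

First, an observation can be *weakened*: $\rho T+\sigma W$ has strength $\rho\lambda$. It can also be *split* [17]. Applying an orthogonal matrix with first column $(c_1,\dots,c_r)$ to $(T,W_2,\dots,W_r)$, where the $W_i$ are fresh noise, gives observations of strengths $c_i\lambda$ that are independent given $v$.

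Second, recovery implies detection. Split $T$ into $T_1$ and a much weaker $T_2$, compute $\hat v$ from $T_1$, and accept if $|\langle T_2,\hat v^{\otimes k}\rangle|\ge\log d$.

Third, elementary tests have an advantage of order

$$\theta(\lambda)=\begin{cases}\lambda d^{-k/4}&k\text{ even},\\ \lambda^2d^{-k/2}&k\text{ odd}.\end{cases}$$

They threshold $\langle T,I_d^{\otimes k/2}\rangle$ and $\|T\|^2$, respectively. Under Assumption 1, $\theta(\lambda)\to0$.

### D. From Detection to Recovery

The *cost* of a reduction is its number of operations and calls to the test. The test is an arbitrary black box.

**Theorem 1 (Sphere).** *There is a constant $C=C(k)$ with the following property in setting (S), under Assumption 1. Any test with advantage at least $C\theta(\lambda)$ at strength $\lambda$ yields an estimator achieving strong recovery at strength $\lambda'$, for every unit vector $v$. With $\gamma=\log(\lambda'/\lambda)$, the cost is*

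$$\exp\left(O\left(\frac{\log^2d}{\gamma\min(\gamma,1)}\right)\right). \tag{2}$$

The cost is $d^{O(1/\delta)}$ when $\lambda'=d^\delta\lambda$, and $\exp(O(\log^4d))$ when $\lambda'=(1+1/\log d)\lambda$.

**Theorem 2 (Hypercube).** *Fix $\delta>0$. There is a constant $L=L(k,\delta)$ with the following property in setting (H), under Assumption 1. If $\lambda'\ge\max(L\lambda,d^{1/2+\delta})$, any test with advantage at least $C\theta(\lambda)$ at strength $\lambda$ yields an estimator at strength $\lambda'$ that returns $\pm v$ with probability $1-o(1)$. The cost is (2).*

**Theorem 3 (Matrices).** *In setting (M), fix $0<\beta<\beta'<1$. Any sequence of tests achieving strong detection at $\beta$ yields an estimator at $\beta'$ such that $\langle\hat v,v\rangle^2\ge c/\log d$ with probability $1-o(1)$, for a constant $c>0$. The cost is $d^{O(\log d)}$, and the test is called in dimension at most $d$.*

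For comparison, the best of $d^{O(\log d)}$ random guesses has squared overlap $O(\log^2d/d)$.

## III. Proof of Main Results

### A. Smoothing and Polynomial Correction

Let $d$ be the dimension of the test $D$. Put $\rho=(\lambda/\lambda')^{1/4}$ in (S) and (H), and $\rho=(\beta/\beta')^{1/4}$ in (M). Define

$$\lambda_1=\lambda/\rho,\qquad \eta=d^{-2k},\qquad J=\left\lceil\frac{6k\log d}{\log(1/\rho)}\right\rceil .$$

Then $\lambda_1\le d^{k/4}$, $\rho^J\le\eta^3$ and $J=O(\log^2d)$. Both $1/\sigma^2$ and $1/\log(1/\rho)$ are $O(\log d)$.

Let $\mathcal G$ be the orthogonal group in (S) and the group of signed permutations in (H). It acts on each index of a tensor. In these two settings we apply a uniform element of $\mathcal G$ before each call to $D$. This makes $D$ invariant without changing its advantage.

Set $F=U_\rho D$, so that $\mathbb E_{\lambda_1}F=\mathbb E_\lambda D$. For a function $f$ on $E$ and $t\in[0,\lambda_1]$, define

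$$S_tf(v,G)=f(tx+G),\qquad M_tf(G)=\mathbb E_v\,f(tx+G).$$

Hermite components are always taken in $G$. Since $S_tF(v,\cdot)=U_\rho[D(\rho tx+\cdot)]$, we have, for each $v$,

$$\|(S_tF)^{=j}\|_2\le\rho^j. \tag{3}$$

Let $\mathcal P$ be the space of polynomials of degree at most $J$, with the Gaussian $L^2$ norm. On $\mathcal P$, the operator $M_t-I$ lowers degrees, so $M_t$ is invertible. We define the *correction* and the *residual* by

$$p_t=M_t^{-1}(M_tF)^{\le J},\qquad q_t=(S_tF)^{\le J}-S_tp_t .$$

The polynomial $p_t$ does not depend on $v$, and by construction

$$\mathbb E_v\,q_t(v,\cdot)=0. \tag{4}$$

We will need a formula for $M_t^{-1}$. Let $m(y)=\mathbb E\,e^{\langle x,y\rangle}$. Taylor's formula gives $M_t=m(t\nabla)$ on $\mathcal P$. Hence $M_{\lambda_1}M_t^{-1}=\Psi(\nabla)$, where $\Psi(y)=m(\lambda_1y)/m(ty)$. Expanding $1/m=\sum_u(-1)^u(m-1)^u$, the derivative of $\Psi$ at $0$ along coordinates $e=(e_1,\dots,e_s)$ of $E$ is

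$$\Psi_e=\sum_{(I_0,\dots,I_u)}(-1)^u\lambda_1^{|I_0|}t^{s-|I_0|}\prod_{i=0}^u\mathbb E\prod_{l\in I_i}x_{e_l}. \tag{5}$$

The sum is over ordered partitions of $\{1,\dots,s\}$ in which only $I_0$ may be empty. The terms with $I_0=\emptyset$ give the coefficients of $M_t^{-1}$. There are at most $s^s$ of them, and $\dim\mathcal P\le d^{O(J)}$. This yields the crude bounds

$$\|M_t^{-1}\|_{\rm op}\le d^{O(J)},\qquad \|q_t\|_2\le d^{O(J)}. \tag{6}$$

### B. The Residual Is Not Negligible

**Lemma 1.** *There is a constant $\kappa$ such that $|\mathbb E[M_{\lambda_1}M_t^{-1}p]|\le\kappa\|p\|_2$ for all $p\in\mathcal P$ and $t\in[0,\lambda_1]$.*

*Proof for (S) and (H).* For an independent copy $v'$ of $v$,

$$\|\mathbb E\,x^{\otimes s}\|^2=\mathbb E\langle v,v'\rangle^{ks}\le(ks/d)^{ks/2}. \tag{7}$$

By (1), $\mathbb E\|\nabla^sp\|^2\le J^s\|p\|_2^2$. Taylor's formula and Assumption 1 then give

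$$\|M_t-I\|_{\rm op}\le\exp\left(t\sqrt J\,(kJ/d)^{k/4}\right)-1\le\tfrac12 .$$

Thus $\kappa=3$ is suitable.

*Proof for (M).* We have $\mathbb E[\Psi(\nabla)p]=\sum_{s\le J}\langle\nabla^s\Psi(0),\mathbb E\nabla^sp\rangle/s!$. By (1) and Cauchy–Schwarz, it suffices to bound $\sum_{s\le J}\frac1{s!}\sum_e\Psi_e^2$.

View $e$ as a multigraph with $s$ labelled, oriented edges. By independence of the $\xi_i$, the functions $m$ and $\Psi$ factor over vertex-disjoint sets of edges. So $\Psi_e$ factors over connected components. Dropping the constraint that components be disjoint gives

$$\sum_{s\le J}\frac1{s!}\sum_e\Psi_e^2\le\exp\left(\sum_{s=1}^J\frac1{s!}\sum_{e\text{ connected}}\Psi_e^2\right). \tag{8}$$

Since $\mathbb E\xi_i=0$, a vertex of degree one forces $\Psi_e=0$. For the same reason, a nonzero term of (5) puts the two edges at any vertex of degree two in the same block. Consider therefore a connected $e$ with all degrees at least two and with $s-r$ vertices, where $0\le r\le s$.

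If $r=0$, then $e$ is a cycle and $\Psi_e=(\lambda_1^s-t^s)d^{-s}$. There are at most $2^ss!\,d^s$ such $e$.

If $r\ge1$, the identity $\sum(\deg-2)=2r$ shows that vertices of degree at least three have total degree at most $6r$. The edges thus split into at most $3r$ paths, possibly closed, whose inner vertices have degree two. Each path lies within one block, so

$$|\Psi_e|\le(3r+1)^{3r}\,b^{6r}(\lambda_1/d)^s .$$

To count these graphs, traverse the paths one after another. There are at most $2^ss!$ choices for the order and directions of the edges, and $s^{3r}$ for the positions where paths end. There are at most $(6r)^{6r}$ ways to identify the ends, and $d^{s-r}$ ways to label the vertices.

Put $\beta_1=\lambda_1\sqrt{2/d}=\beta/\rho<1$. The exponent in (8) is at most

$$\sum_{s\ge1}\beta_1^{2s}\sum_{r\ge0}\left(O(J^{15})/d\right)^r=O(1).\qquad\blacksquare$$

**Lemma 2.** *Under the hypotheses of any of the theorems, $\|q_t\|_2\ge\eta$ for a fraction at least $d^{-O(J)}$ of the values $t\in[0,\lambda_1]$.*

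*Proof.* We first show that

$$\Delta:=\mathbb E_\lambda D-\mathbb E_\lambda D^{\le J}\ge d^{-k}. \tag{9}$$

In (S) and (H), Taylor's formula, (1) and Cauchy–Schwarz give

$$|\mathbb E_\lambda D^{\le J}-\mathbb E_0D|^2\le\sum_{s=1}^J\frac{\lambda^{2s}}{s!}\,\mathbb E\langle v,v'\rangle^{ks}.$$

The first nonzero term has index $s_0=1$ for even $k$ and $s_0=2$ for odd $k$. Put $z=\lambda^2d^{-k/2}$, so that $z^{s_0}=\theta(\lambda)^2$ and $z(kJ)^{k/2}\le1$. By (7), the sum is at most $C_0^2\theta(\lambda)^2$, where $C_0^2=\sum_s(ks)^k/s!$. The choice $C=C_0+1$ gives $\Delta\ge\theta(\lambda)\ge d^{-k}$.

In (M), Lemma 1 with $t=0$ gives
$$|\mathbb E_\lambda D^{\le J}|=|\mathbb E[M_{\lambda_1}F^{\le J}]|\le\kappa\sqrt{\mathbb E_0D}=o(1).$$
Hence $\Delta\to1$, and (9) holds in all settings.

Next we differentiate (4) in $t$. Let $\partial_x=\langle x,\nabla\rangle$. We have $\partial_tS_tf=\partial_xS_tf$, and $\partial_x$ lowers the Hermite degree by one. Therefore

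$$M_t\dot p_t=\mathbb E_v\,\partial_x\left(q_t+(S_tF)^{=J+1}\right).$$

By (1) and (3), the right side has norm at most $b^k\sqrt{J+1}\,(\|q_t\|_2+\eta^3)$.

Now $\mathbb E[M_{\lambda_1}p_{\lambda_1}]=\mathbb E_\lambda D$. Since $p_0=F^{\le J}$, we also have $\mathbb E[M_{\lambda_1}p_0]=\mathbb E_\lambda D^{\le J}$. Lemma 1, applied to $M_t\dot p_t$, yields

$$\Delta=\int_0^{\lambda_1}\mathbb E[M_{\lambda_1}\dot p_t]\,dt\le\kappa b^k\sqrt{J+1}\int_0^{\lambda_1}\left(\|q_t\|_2+\eta^3\right)dt .$$

By (9) and $\lambda_1\le d^{k/4}$, the average of $\|q_t\|_2$ over $[0,\lambda_1]$ is at least $2\eta$. The upper bound (6) completes the proof. $\blacksquare$

### C. The Residual Reveals the Spike

A *line* is a map $\ell:E^{\otimes j}\to\mathbb R^d$ whose coordinates are entries of its argument or zeros. We use the following families $\mathcal L_j$ of lines.

In (S) and (M), only $j=1$ is used. A line of $\mathcal L_1$ lets one index vary and fixes the others. Thus
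$$\sum_{\ell\in\mathcal L_1}\langle\ell(Y),v\rangle^2=\sum_{a\le k}\|Y\times_av\|^2 .$$

In (H), all $1\le j\le J$ are used. The *pattern* of a tuple of $kj$ indices is the partition of its positions by equal values. For each pattern having a block of odd size, select the first such block and fix distinct values on the other blocks. The $i$-th coordinate of the resulting line is the entry with value $i$ on the selected block. It is zero if $i$ is one of the fixed values.

Each family has at most $d^{O(J)}$ lines and reads each entry at most $k$ times.

**Lemma 3.** *Suppose $\|q_t\|_2\ge\eta$. Let $f=F-p_t$ and $Y_j=\nabla^jf(tx+G)$. For one of the values of $j$ in use,*

$$\sum_{\ell\in\mathcal L_j}\mathbb E\langle\ell(Y_j),v\rangle^2\ge\alpha^2\,\mathbb E\|Y_j\|^2\ge d^{-O(J)},$$

*where $\alpha^2=c/J$ in (S) and (M), for a constant $c\in(0,1)$, and $\alpha^2=\frac12(1-\rho)^{J+1}$ in (H).*

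*Proof.* The Hermite components of $S_tf$ are those of $q_t$ up to degree $J$, and those of $S_tF$ beyond. By (1) and (3),

$$\mathbb E\|Y_1\|^2\le J\|q_t\|_2^2+\sum_{i>J}i\rho^{2i}\le(J+1)\|q_t\|_2^2,$$

because the series is at most $\eta^3(1-\rho)^{-2}\le\eta^2$. In (S) and (M), it is therefore enough to prove that

$$\sum_{a\le k}\mathbb E\|Y_1\times_av\|^2\ge c'\|q_t\|_2^2 \tag{10}$$

for a constant $c'>0$. The lower bound on $\mathbb E\|Y_1\|^2$ then follows, since the left side is at most $kb^2\,\mathbb E\|Y_1\|^2$.

*Symmetry in (S) and (H).* The operator $M_t$ commutes with $\mathcal G$, so $p_t$ is invariant and $q_t(Ov,O\cdot G)=q_t(v,G)$ for $O\in\mathcal G$. The tensors
$$Q_j(v)=\mathbb E_G\nabla^jq_t(v,G)\in(\mathbb R^d)^{\otimes kj}$$
thus satisfy $Q_j(Ov)=O\cdot Q_j(v)$. Their norms do not depend on $v$, which we now fix. They have two properties:

- **(i)** $Q_j$ is fixed by every $O\in\mathcal G$ with $Ov=v$.
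- **(ii)** $Q_j$ is orthogonal to every $\mathcal G$-invariant tensor, because its average over $\mathcal G$ vanishes by (4). In particular, $Q_0=0$.

*Setting (S).* For a tensor $A$ of order $kj\le d/2$, consider the tangent-normal decomposition

$$A=A^\parallel+A^\perp,\qquad A^\perp=(I-vv^\top)^{\otimes kj}A .$$

The projections acting on different indices commute, so

$$\|A^\parallel\|^2\le\sum_{a\le kj}\|A\times_av\|^2. \tag{11}$$

We use the first fundamental theorem for the orthogonal group [18, §5.3]. It states that the invariant tensors on a Euclidean space are spanned by the products of identity matrices along perfect matchings of the indices.

By (i), $Q_j^\perp$ is an invariant tensor on $v^\perp$. Replacing the identity of $v^\perp$ by that of $\mathbb R^d$ in its expansion gives a $\mathcal G$-invariant tensor $B$ with $B^\perp=Q_j^\perp$.

By invariance, $\|B\times_au\|$ is the same for all unit vectors $u$. Summing over a basis gives $\|B\times_av\|^2=\|B\|^2/d$. So (11) implies $\|B^\parallel\|^2\le\|B\|^2/2$, that is, $\|B^\parallel\|\le\|B^\perp\|$. By (ii),

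$$\|Q_j^\perp\|^2=\langle Q_j^\perp,B^\perp\rangle=-\langle Q_j^\parallel,B^\parallel\rangle\le\|Q_j^\parallel\|\,\|Q_j^\perp\| .$$

Hence $\|Q_j^\parallel\|^2\ge\|Q_j\|^2/2$. The tensor $Q_j$ is symmetric in its $j$ groups of $k$ indices, so (1) and (11) give

$$\sum_{a\le k}\mathbb E\|Y_1\times_av\|^2\ge\sum_{j=1}^J\sum_{a\le k}\frac{\|Q_j\times_av\|^2}{(j-1)!}
=\sum_{j=1}^J\sum_{a\le kj}\frac{\|Q_j\times_av\|^2}{j!}\ge\frac12\|q_t\|_2^2 .$$

This is (10).

*Setting (M).* Let $g=S_tf$. The part of $g-\mathbb E_vg$ of degree at most $J$ is $q_t$. By the Efron–Stein inequality,

$$\|q_t\|_2^2\le\mathbb E_G\operatorname{Var}_\xi g\le\frac12\sum_i\mathbb E\left(g(\xi,G)-g(\xi^{(i)},G)\right)^2, \tag{12}$$

where $\xi^{(i)}$ has its $i$-th coordinate resampled.

Fix the other coordinates and let $\xi_i=z$ vary between the extreme atoms $z_-$ and $z_+$ of $\pi$. Then

$$\partial_zg=\frac t{\sqrt d}\,h_i(tx+G),\qquad h_i(y)=\left(\nabla f(y)v+\nabla f(y)^\top v\right)_i .$$

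As the diagonal is absent, the function $h_i$ does not depend on $z$. Moreover, $tx$ is affine in $z$ and covers a segment of length at most $2b^2$. The Gaussian densities $\varphi_z$ of $tx+G$ therefore satisfy, for some $s\in[0,1]$,

$$\varphi_z\le e^{b^4/2}\,\varphi_{z_-}^{s}\varphi_{z_+}^{1-s}\le O(1)\,\mathbb E_{\xi_i}\varphi_{\xi_i}.$$

Integrate $\partial_zg$ over $z$, and use Cauchy–Schwarz and $t\le\sqrt d$. This bounds the $i$-th term of (12) by $O(1)\,\mathbb E\,h_i(tx+G)^2$. Summing over $i$ proves (10).

*Setting (H).* Put $\omega_i=\|(S_tf)^{=i}\|_2^2$, and choose $j\ge1$ maximizing $\omega_j\rho^{-j}$. The maximum is at least $\eta^2/J$, whereas $\omega_i\rho^{-i}\le\eta^3$ for $i>J$. So $j\le J$, $\omega_j\ge d^{-O(J)}$, and $\omega_{j+i}\le\rho^i\omega_j$ for all $i\ge0$. By (1),

$$\|Q_j\|^2\le\mathbb E\|Y_j\|^2\le j!\,\omega_j\sum_{i\ge0}\binom{j+i}{i}\rho^i=\frac{\|Q_j\|^2}{(1-\rho)^{j+1}} .$$

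By (i), the entry of $Q_j$ at $(i_1,\dots,i_{kj})$ equals $\prod_l\operatorname{sign}(v_{i_l})$ times a number depending only on the pattern. If all blocks have even size, the indicator of the pattern is $\mathcal G$-invariant, and this number is zero by (ii).

The lines of $\mathcal L_j$ thus read every nonzero entry of $Q_j$ exactly once. Each $\ell(Q_j)$ is a multiple of $v$ with fewer than $kJ\le d/2$ coordinates set to zero. Since $\mathbb E_GY_j=Q_j$, Jensen's inequality gives

$$\sum_\ell\mathbb E\langle\ell(Y_j),v\rangle^2\ge\sum_\ell\langle\ell(Q_j),v\rangle^2\ge\tfrac12\|Q_j\|^2.\qquad\blacksquare$$

### D. An Estimator That Rarely Succeeds

Put $\alpha_1=\alpha/\sqrt{32k}$.

**Lemma 4.** *There is an estimator of cost $d^{O(J)}$ which, at strength $\lambda_1$, returns $u$ with $|\langle u,v\rangle|\ge\alpha_1$ with probability at least $d^{-O(J)}$.*

*Proof.* The estimator proceeds as follows.

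1. Draw $t$ uniformly in $[0,\lambda_1]$ and $j$ uniformly among the values in use. Weaken the input to an observation $T_t$ of strength $t$.
2. Compute a Monte Carlo estimate $Z$ of $Y_j=\nabla^j(F-p_t)(T_t)$.
3. Draw $\ell$ uniformly in $\mathcal L_j$ and return $\ell(Z)/\|\ell(Z)\|$, or any unit vector if $\ell(Z)=0$.

Step 2 rests on two formulas. With $H_j$ the Hermite tensor of order $j$,

$$\nabla^jF(y)=(\rho/\sigma)^j\,\mathbb E[D(\rho y+\sigma W)H_j(W)].$$

The coefficient of $M_tF$ on an orthonormal Hermite polynomial $h$ is

$$\mathbb E[D(\rho(tx'+G')+\sigma W)\,h(G')],$$

where the algorithm draws the spike $x'$ and the noise $G'$ itself. We replace both expectations by averages over $n$ calls to the test. We then estimate $p_t$ by solving the triangular system with matrix $M_t$, whose entries are explicit in the moments of the prior.

By (6) and Gaussian moment bounds,
$$\mathbb E\|Z-Y_j\|^2\le d^{O(J)}/n,\qquad \mathbb E\|Z\|^4\le d^{O(J)}.$$

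With probability at least $d^{-O(J)}$, the pair $(t,j)$ is as in Lemmas 2 and 3. Condition on such a pair and put $V=\mathbb E\|Y_j\|^2$. A choice $n=d^{O(J)}$ ensures $\mathbb E\|Z-Y_j\|^2\le\alpha^2V/(4kb^2)$. The triangle inequality then gives

$$\sum_\ell\mathbb E\langle\ell(Z),v\rangle^2\ge\alpha^2V/4,\qquad\sum_\ell\mathbb E\|\ell(Z)\|^2\le4kV .$$

Consequently, the variable
$$X=\sum_\ell\left(\langle\ell(Z),v\rangle^2-\alpha_1^2\|\ell(Z)\|^2\right)$$
satisfies $\mathbb EX\ge\alpha^2V/8\ge d^{-O(J)}$ and $\mathbb EX^2\le d^{O(J)}$. By Cauchy–Schwarz, $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge d^{-O(J)}$. When $X>0$, some line has the required overlap, and step 3 selects it with probability at least $d^{-O(J)}$. $\blacksquare$

### E. Amplification

We cannot afford many independent observations, so we run the estimator on correlated ones.

**Lemma 5.** *If $h:E\to[0,1]$ has $\mathbb Eh(G)\ge w>0$, then $U_\rho h(G)\ge(w/d)^{O(1/\sigma^2)}$ with probability at least $1-1/d$.*

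*Proof.* We may assume $\mathbb Eh<1$. Among $[0,1]$-valued functions with a given Gaussian mean, the indicator of a half-space maximizes the correlation with a linear form. Hence
$$\|\nabla U_\rho h\|\le(\rho/\sigma)\,\Phi'(\Phi^{-1}(U_\rho h)),$$
so $\psi=\Phi^{-1}(U_\rho h)$ is $(1/\sigma)$-Lipschitz, as noted in [19].

With probability at least $w/2$, we have $U_\rho h\ge w/2$ and thus $\psi\ge-\sqrt{2\log(2/w)}$. Gaussian concentration then forces $\mathbb E\psi\ge-(1+1/\sigma)\sqrt{2\log(2/w)}$. It also gives $\psi\ge\mathbb E\psi-\sqrt{2\log d}/\sigma$ with probability at least $1-1/d$. Applying $\Phi$ concludes the proof. $\blacksquare$

*Proof of Theorems 1 and 2.* Apply a uniform element of $\mathcal G$ before the estimator of Lemma 4, and its inverse afterwards. The success probability is then at least $d^{-O(J)}$ for every $v$ in the support of the prior. Fix $v$.

Split the input into $T_1,T_2,T_3$ of strengths $\rho\lambda',\mu,\mu$, where $\mu=\sigma\lambda'/\sqrt2$. Weaken $T_1$ to strength $\lambda_1/\rho$. Run the estimator $K$ times on $\rho T_1+\sigma W$, with a fresh $W$ each time.

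Let $h(G)$ be the success probability on input $\lambda_1x+G$. Given $T_1$, the runs succeed independently, with probability $U_\rho h$ evaluated at the noise of $T_1$. By Lemma 5, some $K=d^{O(J/\sigma^2)}$ ensures that, with probability $1-o(1)$, one candidate has overlap at least $\alpha_1$.

Select the candidate $u$ maximizing $|\langle T_2,u^{\otimes k}\rangle|$. The candidates are independent of $T_2$. With probability $1-o(1)$, all their scores are therefore within $O(\sqrt{\log(Kd)})=O(\log^2d)$ of $\mu|\langle u,v\rangle|^k$.

In (S), $\alpha_1=\Omega(1/\log d)$ and $\sigma=\Omega(1/\sqrt{\log d})$. In (H), provided $\rho\le1/2$, we have $\alpha_1=\Omega(d^{-6k\rho/\log(1/\rho)})$. So $\alpha_1^k=\Omega(d^{-\delta/2})$ once $L$ is large enough. In both cases,

$$\mu\alpha_1^k\gg\sqrt{d\log d}. \tag{13}$$

The selected candidate thus has $|\langle u,v\rangle|\ge\alpha_1/2$. Finally, contracting $T_3$ with $u$ along $k-1$ indices gives

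$$\mu\langle u,v\rangle^{k-1}v+g,\qquad g\sim\mathcal N(0,I_d).$$

By (13), normalizing this vector achieves strong recovery. In (H), its signs determine $\pm v$ with probability $1-o(1)$. The total cost is $d^{O(J/\sigma^2)}$. This is (2), since $J=O(\log d/\gamma)$ and $\sigma^2=\Theta(\min(\gamma,1))$. $\blacksquare$

*Proof of Theorem 3.* Here $\rho$ is constant and $J=O(\log d)$. One more step is needed, because Lemma 4 may succeed only for atypical spikes.

The *type* of $\xi$ is the vector counting the occurrences of each atom. We use the standard bounds [20, Ch. 11] on the probability of a type $\tau$ in dimension $d$:

$$(d+1)^{-|\operatorname{supp}\pi|}e^{-d\,\mathrm{KL}(\tau/d\,\|\,\pi)}\le P_d(\tau)\le e^{-d\,\mathrm{KL}(\tau/d\,\|\,\pi)}. \tag{14}$$

After a random permutation of the coordinates, the success probability in Lemma 4 depends only on the type. There are polynomially many types. So for some $\tau$, both $P_d(\tau)$ and the success probability given $\tau$ are at least $e^{-O(\log^2d)}$. By (14) and Pinsker's inequality, $\|\tau-d\pi\|=O(\sqrt d\log d)$.

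Let the input have dimension $d'$, and take $d=\lceil\rho^2d'\rceil$. With probability $1-o(1)$, the type $\tau'$ of its spike satisfies $\|\tau'-d'\pi\|\le\sqrt d\log d$. Given such a spike, a uniform set of $d$ coordinates has type $\tau$ with probability

$$\frac{P_d(\tau)\,P_{d'-d}(\tau'-\tau)}{P_{d'}(\tau')}\ge e^{-O(\log^2d)}.$$

Here we used (14), $d'-d=\Theta(d)$, and the bound of the KL divergence by the $\chi^2$ divergence.

Split the input as above and draw $e^{O(\log^2d)}$ sets of $d$ coordinates. Each principal submatrix of $T_1$ has parameter at least $\rho^2\beta'=\beta/\rho^2$, so it can be weakened to strength $\lambda_1/\rho$. Generate $K$ candidates from each submatrix as before, and pad them with zeros.

With probability $1-o(1)$, some set has type $\tau$. The first such set is independent of the noise, so Lemma 5 applies to it. With probability $1-o(1)$, it provides a candidate with squared overlap at least $\rho^2\alpha_1^2=\Omega(1/\log d)$.

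The scores on $T_2$ are $\mu(\langle u,v\rangle^2+O(1/d))+O(\log d)$ uniformly over the candidates, where $\mu=\Theta(\sqrt d)$ and the term $O(1/d)$ accounts for the diagonal. The candidate with the best score therefore has squared overlap $\Omega(1/\log d)$. $\blacksquare$

## IV. Consequences

The polynomial-time conjectures for tensor PCA are all equivalent.

**Corollary 1.** *Fix $k\ge3$ and setting (S) or (H). Consider the following tasks at strength $\lambda=d^{k/4-\delta}$:*

1. *testing with advantage at least $C\theta(\lambda)$;*
2. *strong detection;*
3. *strong recovery.*

*If one of them is solvable in polynomial time for some $\delta\in(0,k/4)$, then each of them is, for some such $\delta$.*

*Proof.* Task 2 gives task 1 because $\theta(\lambda)\to0$. Task 1 gives task 3 by Theorem 1 or 2, with $\lambda'=d^{k/4-\min(\delta/2,\,1/8)}$. Task 3 gives task 2 by Section II-C. $\blacksquare$

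Hardness of recovery thus implies that the elementary tests of Section II-C are optimal in polynomial time, up to a constant factor in the advantage.

On the sphere, the equivalence extends to the whole trade-off between time and signal. Within the range of Assumption 1, an algorithm for strong detection or strong recovery gives one for the other task at strength $(1+1/\log d)\lambda$. Its running time grows by a factor $\exp(O(\log^4d))$. A running time $\exp((c+o(1))d^a)$ with $a,c>0$ is therefore preserved, including the constant $c$.

For matrices, consider any class of running times closed under quasi-polynomial factors. Strong detection and recovery with squared overlap $\Omega(1/\log d)$ have the same critical value of $\beta$ in this class. Below $\beta=1$ this follows from Theorem 3 and Section II-C, and above it both tasks are solved by PCA.

## V. Conclusion

We have shown that detection and recovery in tensor PCA are computationally equivalent for the two standard priors, with asymptotically no loss in signal strength on the sphere. Three limitations remain. The lossless reduction has quasi-polynomial cost. On the hypercube, we lose a constant factor in signal strength. For matrices, we obtain an inverse-logarithmic overlap, and we do not know whether strong detection yields a constant one.

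## References

[1] E. Richard and A. Montanari, "A statistical model for tensor PCA," *NeurIPS*, 2014.

[2] S. B. Hopkins, J. Shi, and D. Steurer, "Tensor principal component analysis via sum-of-squares proofs," *COLT*, 2015.

[3] A. S. Wein, A. El Alaoui, and C. Moore, "The Kikuchi hierarchy and tensor PCA," *FOCS*, 2019.

[4] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636.

[5] D. Kunisky, C. Moore, and A. S. Wein, "Tensor cumulants for statistical inference on invariant distributions," *FOCS*, 2024.

[6] D. Fu and Y. Sohn, "Low-degree estimation thresholds in planted hypergraphs and tensor PCA," arXiv:2605.30113.

[7] G. Bresler and A. Harbuzova, "Average-case reductions for $k$-XOR and tensor PCA," arXiv:2601.19016.

[8] S. Hirahara and N. Shimizu, "Planted clique conjectures are equivalent," *STOC*, 2024.

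[9] B. Applebaum, "Pseudorandom generators with long stretch and low locality from random local one-way functions," *STOC*, 2012.

[10] A. Bogdanov, A. Rosen, and K. Z. Tan, "Sample efficient search to decision for $k$LIN," *CRYPTO*, 2025.

[11] K. Z. Tan and P. N. Vasudevan, "Improved search-to-decision reduction for random local functions," arXiv:2510.02944.

[12] A. Nagda and P. Raghavendra, "On optimal distinguishers for planted clique," *FOCS*, 2025.

[13] A. Nagda and A. S. Wein, "From weak to strong testing in Gaussian models," arXiv:2609.36050.

[14] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022.

[15] H. Lebeau, F. Chatelain, and R. Couillet, "Asymptotic Gaussian fluctuations of eigenvectors in spectral clustering," arXiv:2402.12302.

[16] D. Féral and S. Péché, "The largest eigenvalue of rank one deformation of large Wigner matrices," *Commun. Math. Phys.*, 2007.

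[17] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," *COLT*, 2018.

[18] R. Goodman and N. R. Wallach, *Symmetry, Representations, and Invariants*. Springer, 2009.

[19] H. Salman et al., "Provably robust deep learning via adversarially trained smoothed classifiers," *NeurIPS*, 2019.

[20] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
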